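# Extension of K-convex mappings and optimal regularity of the minimal variable K-convexification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study mappings that are convex with respect to a point-dependent ordering cone. For smooth, strictly K-convex data on a compact set, with Lipschitz proper cones, we characterize when the mapping and the cones extend together to a given compact convex set. The only obstructions are a topological one and a family of affine inequalities generated by separations of the cones. We then determine the optimal regularity of the minimal variable K-convexification $K_F$ on a convex body. Here $F$ is assumed to satisfy a quadratic growth condition, which holds when some weighted sum of its components is strongly convex. The mapping $K_F$ is Lipschitz for all such $F$ of class $\mathcal C^{3,1}$ if and only if the boundary is of class $\mathcal C^{1,1}$. In two or more variables, $\mathcal C^{3,\alpha}$ with $\alpha<1$ does not suffice, even for two objectives on a ball. Below these thresholds we find the optimal Hölder exponents.

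**KEYWORDS** Vector optimization; variable ordering structure; K-convexity; extension theorem; boundary regularity

## 1. Introduction

Let $C\subset\mathbb R^n$ be convex, and attach a closed convex cone $K(x)\subset\mathbb R^m$ to each $x\in C$. A mapping $F:C\to\mathbb R^m$ is *K-convex* if

$$\lambda F(x)+(1-\lambda)F(y)-F(\lambda x+(1-\lambda)y)\in K(\lambda x+(1-\lambda)y)\tag{1}$$

whenever $x,y\in C$ and $0\le\lambda\le1$. Bello Cruz and Bouza Allende [1] introduced this notion for vector optimization with a variable order, where one seeks $\bar x\in C$ such that no difference $F(x)-F(\bar x)$ lies in $-K(\bar x)\setminus\{0\}$. For continuously differentiable $F$, condition (1) follows from

$$\widehat F(x,y):=F(x)-F(y)-DF(y)(x-y)\in K(y),\qquad x,y\in C,\tag{2}$$

and the two conditions are equivalent when $K$ has a closed graph.

K-convexity makes stationary points weakly minimal [2, Proposition 2.3]. The convergence theorem for the projected gradient method also requires normalized generators of the dual cones to be Lipschitz [2, Theorem 4.3]. It is therefore important to know which pairs $(F,K)$ have both properties. Applications of variable orders, including medical image registration, are described in [3].

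Bouza Allende, Hernández Escobar and Rückmann generated K-convex test problems in [4] and began a general theory in [5]. For $C=\mathbb R^n$ they showed that a functional separating $K(y^0)$ from $K(y^1)$ annihilates $DF(y^0)-DF(y^1)$. This can force $F$ to be affine, and they left the geometric meaning of this rigidity open.

They also introduced the smallest closed convex cones satisfying (2),

$$K_F(y)=\operatorname{cl}\operatorname{coneco}\{\widehat F(x,y):x\in C\},\tag{3}$$

where coneco denotes the convex conic hull. They called $K_F$ the *minimal variable K-convexification*. For $F\in\mathcal C^2$ with a strongly convex weighted sum, they proved that $K_F$ is Lipschitz on compact convex subsets on which it is generated by remainders of norm at least a fixed $\delta>0$ [5, Proposition 4.2]. They noted that it need not be Lipschitz on $C$, and asked when this can be repaired by freezing the cone outside such a subset [5, Remark 4.1].

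We prove one main result on each of these two topics.

- **Extension.** Each separation of at most $m+1$ cones defines an affine inequality in the decision space. Smooth, strictly K-convex data on a compact set, with Lipschitz proper cones, extend to a compact convex set $C$ exactly when $C$ satisfies these inequalities and a topological obstruction vanishes (Theorem 3.1). Thus separations limit the domain on which a K-convex mapping can exist. The identity of [5] says that a two-point separation imposes no such limit.
- **Regularity.** Let $C$ be a convex body and let $F$ satisfy the growth condition (P) of Section 4, which follows from the strong convexity assumed in [5]. Then $K_F$ is Lipschitz on all of $C$ if $F\in\mathcal C^{3,1}$ and $\operatorname{bd}C\in\mathcal C^{1,1}$, so no repair is needed. On every other convex body, one explicit quartic mapping fails to have a Lipschitz $K_F$. We also obtain the optimal Hölder exponents for less smooth data. For instance, on the interior of an arbitrary convex body the exponent for $F\in\mathcal C^{2,1}$ is $2/3$ (Theorems 4.1, 5.1 and 5.2).

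Scalar convex extension theorems are due to Yan [6] and Azagra and Mudarra [7], among others. Our extension proof uses Ghomi's idea of placing a strictly convex submanifold on a positively curved hypersurface [8], and the gluing device of [6, Theorem 3.2]. In addition, we must respect a prescribed cone at every data point and recover a graph over $C$.

For $F=(\|x\|^2,f)$, the edges of $K_F(y)$ describe the extreme paraboloids touching $f$ at $y$. The analogous quantity for spheres is the distance to the cut locus, which is Lipschitz by results of Itoh and Tanaka [9] and of Li and Nirenberg [10]. The sharp class in [10], for hypersurfaces without boundary, is $\mathcal C^{2,1}$. In our problem the boundary costs one further derivative. The class $\mathcal C^{3,1}$ is also critical for the boundary regularity of convex envelopes [11,12]. We do not use these results.

Section 2 collects the tools, and Section 3 treats extension. Section 4 proves the regularity estimate, Section 5 shows that it is optimal, and Section 6 comments on the scope of the results.

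## 2. Notations and preliminary results

We write $B(x,r)$ for a closed Euclidean ball, $S$ for the unit sphere and $d_H$ for the Hausdorff distance. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The dual of a cone $K$ is $K^*=\{l:\langle l,z\rangle\ge0\ \forall z\in K\}$. We put $f_l=\langle l,F\rangle$ and use the hat of (2) for any differentiable mapping.

A *convex body* is a compact convex set with nonempty interior. The set $C_{\rm reg}$ consists of the interior points of $C$ and the boundary points with a unique outer unit normal.

**Definition 2.1:** For closed convex cones, let
$$d(K_1,K_2)=d_H\big(K_1\cap B(0,1),\,K_2\cap B(0,1)\big).$$
Lipschitz and Hölder continuity of cone-valued mappings refer to $d$.

The next lemma shows that this agrees with the corresponding property of the generators $K\cap S$ and $K^*\cap S$. Part (i) is due to Walkup and Wets [13].

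**Lemma 2.1:** *Let $K_1,K_2$ be closed convex cones and $d=d(K_1,K_2)$.*

(i) *$d(K_1^*,K_2^*)=d$.*

(ii) *$\langle l,z\rangle\ge-d\,\|l\|\|z\|$ for $l\in K_1^*$ and $z\in K_2$.*

(iii) *If both cones are nonzero, then $d\le d_H(K_1\cap S,K_2\cap S)\le2d$.*

**Proof:** Projection onto a closed convex cone does not increase norms, and
$$\operatorname{dist}(z,K_1)=\max\{-\langle l,z\rangle:l\in K_1^*,\ \|l\|\le1\}.$$
Maximizing over $z\in K_2\cap B(0,1)$ and exchanging the indices gives (i) and (ii). The first inequality in (iii) follows by scaling. For the second, normalize the projection of a unit vector; if that projection is zero, then $d=1$. ■

The following compactness argument is of the kind used in [5, Lemma 4.3].

**Lemma 2.2:** *Let $F$ be $\mathcal C^2$ near a compact set $X$, and let $\mathcal L\subset X\times\mathbb R^m$ be compact. Suppose that for each $(y,l)\in\mathcal L$ we have $D^2f_l(y)\succ0$ and $\widehat f_l(x,y)>0$ for all $x\in X\setminus\{y\}$. Then there is $c>0$ such that*
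$$\widehat f_l(x,y)\ge c\|x-y\|^2$$
*for all $x$ in a neighbourhood of $X$ and all $(y,l)$ in a neighbourhood of $\mathcal L$.*

**Proof:** Otherwise there are $x^k\to x\in X$ and $(y^k,l^k)\to(y,l)\in\mathcal L$ with $\widehat f_{l^k}(x^k,y^k)<\|x^k-y^k\|^2/k$. If $x\ne y$, then $\widehat f_l(x,y)\le0$. If $x=y$, Taylor's formula gives a unit vector $u$ with $D^2f_l(y)[u,u]\le0$. Both contradict the hypothesis. ■

**Definition 2.2:** Let $0\le\beta\le1$. A convex body $C$ is *of type $\beta$* if there is $\kappa\ge1$ such that

$$\operatorname{dist}(y+v,C)\le\kappa\|v\|^{1+\beta}\tag{4}$$

whenever $y\in\operatorname{bd}C$ and $v$ is orthogonal to an outer unit normal at $y$.

Since $\operatorname{dist}(y+v,C)\le\|v\|$, every convex body is of type $0$, and type $\beta$ implies every smaller type.

**Lemma 2.3:** *Let $\beta>0$. If $\operatorname{bd}C$ is of class $\mathcal C^{1,\beta}$, then $C$ is of type $\beta$. Conversely, if (4) holds with one $\kappa$ at all points of $C_{\rm reg}\cap\operatorname{bd}C$, then $\operatorname{bd}C$ is of class $\mathcal C^{1,\beta}$.*

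**Proof:** The first claim follows from Taylor's formula and compactness.

For the second, represent $C$ locally as the epigraph of a Lipschitz convex function $h$. Below the graph, vertical distance and distance to $C$ are comparable. Hence (4) gives, locally, $\widehat h(a+v,a)\le\kappa'\|v\|^{1+\beta}$ at every point $a$ of differentiability. For two such points $a,b$,
$$\langle\nabla h(b)-\nabla h(a),v\rangle=\widehat h(b+v,a)-\widehat h(b,a)-\widehat h(b+v,b)\le\kappa'\|b+v-a\|^{1+\beta}.$$
Taking $\|v\|=\|b-a\|$ shows that $\nabla h$ is $\beta$-Hölder on a set of full measure. Thus $h\in\mathcal C^{1,\beta}$. ■

## 3. Separations and extension

**Definition 3.1:** Let $E\subset\mathbb R^n$ be nonempty and compact. A *strict pair* on $E$ consists of a $\mathcal C^\infty$ mapping $F$ defined near $E$ and a Lipschitz proper cone-valued mapping $K$ on $E$ such that
$$\widehat F(x,y)\in\operatorname{int}K(y),\qquad D^2F(y)[u,u]\in\operatorname{int}K(y)$$
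for all $y\in E$, $x\in E\setminus\{y\}$ and $u\ne0$. An *extension* to a compact set $C\supset E$ is a strict pair $(\tilde F,\tilde K)$ on $C$ with $\tilde F=F$ near $E$ and $\tilde K=K$ on $E$.

By (2), the mapping of a strict pair on a convex set is K-convex. In this section we fix the following:

- a strict pair $(F,K)$ on $E$;
- the tangent mappings $T_y(x)=F(y)+DF(y)(x-y)$;
- the compact set $\mathcal L=\{(y,l):y\in E,\ l\in K^*(y)\cap S\}$.

**Definition 3.2:** A *separation* is a family of points $y^i\in E$ and vectors $l^i\in K^*(y^i)$, $i=0,\dots,m$, such that $\sum_il^i=0$ and not all $l^i$ vanish. Its *barrier* is the affine function
$$b(x)=\sum_{i=0}^m\langle l^i,T_{y^i}(x)\rangle.$$
We denote by $U$ the set on which all barriers are negative. If there is no separation, then $U=\mathbb R^n$.

Separations with two nonzero terms correspond to the nonzero elements of $K^*(y^0)\cap[-K^*(y^1)]$, which is the cone of separations of [5].

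**Lemma 3.1:** *The set*
$$\Omega=\{(x,z):z-T_y(x)\in\operatorname{int}K(y)\text{ for all }y\in E\}$$
*is open and convex, and its projection onto $\mathbb R^n$ is $U$. Moreover, $\operatorname{conv}E\subset U$.*

**Proof:** The set $\Omega$ is where the continuous concave function $\min_{(y,l)\in\mathcal L}\langle l,z-T_y(x)\rangle$ is positive. For every barrier and every $z$,

$$b(x)=-\sum_i\langle l^i,z-T_{y^i}(x)\rangle.\tag{5}$$

Hence the projection of $\Omega$ lies in $U$.

Conversely, let $x\in U$ and consider the compact set
$$Q=\operatorname{conv}\{(l,\langle l,T_y(x)\rangle):(y,l)\in\mathcal L\}\subset\mathbb R^{m+1}.$$
Suppose that $Q$ meets the ray $\{0\}\times[0,\infty)$. The highest common point lies in a supporting hyperplane of $Q$, so by Carathéodory's theorem it is a convex combination of $m+1$ generating points. This gives a separation with $b(x)\ge0$, a contradiction.

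Strong separation of $Q$ from the ray now yields $z$ and $\lambda\ge0$ with $\langle l,z\rangle-\lambda t>0$ for all $(l,t)\in Q$. By compactness we may take $\lambda>0$. Then $(x,z/\lambda)\in\Omega$.

Finally, let $x\in E$ and put $z=F(x)$ in (5). We get $b(x)\le0$, with equality only if $y^i=x$ whenever $l^i\ne0$. This is impossible because $K^*(x)$ is pointed. Thus $E\subset U$, and $U$ is convex. ■

The componentwise Laplacian $\Delta F(y)$ lies in $\operatorname{int}K(y)$, so it does not vanish on $E$.

**Theorem 3.1:** *A strict pair $(F,K)$ on $E$ has an extension to a compact convex set $C\supset E$ if and only if*

(a) *$C\subset U$, and*

(b) *$\Delta F|_E$ extends to a continuous mapping $\mathbb R^n\to\mathbb R^m\setminus\{0\}$.*

**Proof:** If an extension exists, Lemma 3.1 applied to it gives (a). Composing $\Delta\tilde F$ with the projection onto $C$ gives (b).

Now assume (a) and (b). We obtain $\tilde F$ as the solution mapping of a convex program with variable weights.

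*Step 1: the weights.* A vector in $\operatorname{int}K^*(y)$ remains interior to the dual cones at nearby points of $E$. A partition of unity therefore gives a smooth $w_0$ on $\mathbb R^n$ with $w_0(y)\in\operatorname{int}K^*(y)$ on $E$. In particular, $\langle w_0,\Delta F\rangle>0$ on $E$.

By (b) and smooth approximation, there is a smooth nowhere vanishing $w_1$ with $\langle w_0,w_1\rangle>0$ on $E$. Join $w_0$ and $w_1$ by a cutoff that equals one on $E$ and is supported in $\{\langle w_0,w_1\rangle>0\}$. This gives a smooth $w:\mathbb R^n\to\mathbb R^m\setminus\{0\}$ with $w(y)\in\operatorname{int}K^*(y)$ on $E$.

*Step 2: a convex function vanishing on the graph.* Let $\Gamma$ be the graph of $F|_E$, and put
$$\rho_0(x,z)=-\langle w(x),z-F(x)\rangle+\Lambda\|z-F(x)\|^2.$$
Write $t_\eta$ for the tangent affine function of $\rho_0$ at $\eta$. At $\eta=(y,F(y))\in\Gamma$ we have

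$$t_\eta(x,z)=-\langle w(y),z-T_y(x)\rangle,\tag{6}$$

and the second derivative of $\rho_0$ in the direction $(u,DF(y)u+v)$ is
$$\langle w(y),D^2F(y)[u,u]\rangle-2\langle Dw(y)u,v\rangle+2\Lambda\|v\|^2.$$
Fix $\Lambda$ so large that this form is positive definite for all $y\in E$.

For distinct points $\xi=(x,F(x))$ and $\eta=(y,F(y))$ of $\Gamma$, (6) gives $\widehat\rho_0(\xi,\eta)=\langle w(y),\widehat F(x,y)\rangle>0$. Lemma 2.2 provides $c>0$ and a compact neighbourhood $W$ of $\Gamma$ on which $\widehat\rho_0(\xi,\eta)\ge c\|\xi-\eta\|^2$.

By (a) and Lemma 3.1, there is a compact set $Z\subset\Omega$ whose projection contains $C$. By (6), $t_\eta<0$ on $Z$ for all $\eta\in\Gamma$. After shrinking $W$ and $c$, the function
$$\rho_1(\xi)=\max_{\eta\in W}\big\{t_\eta(\xi)+c\|\xi-\eta\|^2\big\}$$
is therefore negative on $Z$. It is strongly convex on $\mathbb R^{n+m}$ and equals $\rho_0$ on $W$.

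*Step 3: respecting the prescribed cones.* By Lemma 2.2, choose a bounded open set $N\supset E$ such that the graph $\Gamma_N$ of $F|_{\operatorname{cl}N}$ lies in $\operatorname{int}W$ and

$$\widehat F(x,y)\in\operatorname{int}K(y),\qquad y\in E,\quad x\in\operatorname{cl}N\setminus\{y\}.\tag{7}$$

Let $P=\operatorname{conv}(\Gamma_N\cup Z)$. For $(y,l)\in\mathcal L$, the affine function $\langle l,z-T_y(x)\rangle$ is nonnegative on $\Gamma_N\cup Z$ and vanishes there only at $(y,F(y))$. The same then holds on $P$, so $P\setminus\Omega\subset\Gamma$.

Thus the compact set $P$ is disjoint from the closed set $Y=\{(x,z)\notin\Omega:x\notin N\}$. For small $\varepsilon>0$, and then small $\varepsilon'>0$, the function
$$\rho_2(\xi)=\operatorname{dist}(\xi,P)-\varepsilon+\varepsilon'\|\xi\|^2$$
is negative on $P$ and positive on $Y$. Hence $\rho_3=\max\{\rho_1,\rho_2\}$ is strongly convex, negative on $Z$ and positive on $Y$. It equals $\rho_0$ on an open neighbourhood $O$ of $\Gamma_N$.

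Take a smooth cutoff $0\le\chi\le1$ with compact support in $O$ and with $\chi=1$ near $\Gamma_N$. Let $\varphi_\delta\ge0$ be an even mollifier, and put
$$\rho=\chi\rho_3+(1-\chi)(\rho_3*\varphi_\delta).$$
This function is smooth, and $\rho\ge\rho_3$ by Jensen's inequality. Convolution preserves the modulus of strong convexity, and $\rho\to\rho_3$ in $\mathcal C^2$ near $\operatorname{supp}\chi$ as $\delta\to0$. So for small $\delta$, the function $\rho$ is strongly convex, negative on $Z$, positive on $Y$ and equal to $\rho_0$ near $\Gamma_N$.

*Step 4: the mapping.* On the open set $\{x:\min_z\rho(x,z)<0\}$, which contains $C$, define

$$\tilde F(x)=\arg\min_z\{\langle w(x),z\rangle:\rho(x,z)\le0\}.\tag{8}$$

The minimizer is unique and is characterized by
$$\rho(x,z)=0,\qquad\nabla_z\rho(x,z)+\mu w(x)=0,\qquad\mu>0.$$
The Jacobian of this system in $(z,\mu)$ is nonsingular, since $D_z^2\rho\succ0$ and $w\ne0$. Hence $\tilde F$ and the multiplier $\mu$ are smooth. For $x\in N$, the pair $(F(x),1)$ solves the system, so $\tilde F=F$ there.

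Differentiating $\rho(x,\tilde F(x))=0$ gives $\nabla_x\rho=\mu\,D\tilde F^Tw$. With $\xi=(x,\tilde F(x))$ and $\eta=(y,\tilde F(y))$, strong convexity of $\rho$ yields

$$\mu(y)\big\langle w(y),\widehat{\tilde F}(x,y)\big\rangle=\widehat\rho(\xi,\eta)\ge c'\|x-y\|^2\tag{9}$$

for some $c'>0$. The graph of $\tilde F$ avoids $Y$, so $(x,\tilde F(x))\in\Omega$ for $x\notin N$. Together with (7), this gives

$$\widehat{\tilde F}(x,y)\in\operatorname{int}K(y),\qquad y\in E,\quad x\in C\setminus\{y\}.\tag{10}$$

*Step 5: the cones.* For $y\in E$, the sets $G_0(y)=\operatorname{conv}(K^*(y)\cap S)$ avoid zero and are Lipschitz in $d_H$. Whitney's extension operator for Lipschitz functions forms convex combinations of values, with coefficients independent of the function [14, Chapter VI, §2.2]. Applied to support functions, it extends $G_0$ to a Lipschitz mapping on $C$ with compact convex values.

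By (9), (10) and Lemma 2.2, there are $c'',\epsilon>0$ such that

$$\big\langle l,\widehat{\tilde F}(x,y)\big\rangle\ge c''\|x-y\|^2\qquad(x\text{ near }C,\ y\in C)\tag{11}$$

holds for $l\in B(w(y),\epsilon)$, and also for $l\in G_0(y)$ when $\operatorname{dist}(y,E)\le\epsilon$. Put
$$\lambda(y)=\min\{1,\operatorname{dist}(y,E)/\epsilon\},\qquad G(y)=(1-\lambda(y))G_0(y)+\lambda(y)B(w(y),\epsilon).$$
Then (11) holds for all $l\in G(y)$. In particular, $D^2\langle l,\tilde F\rangle(y)\succeq2c''I$, so the sets $G(y)$ are uniformly bounded away from zero.

Consequently the cones $\operatorname{coneco}G(y)$ are closed and pointed and depend on $y$ in a Lipschitz way. They equal $K^*(y)$ on $E$ and contain a ball for $y\notin E$. Their duals $\tilde K(y)$ are therefore proper and Lipschitz, and they agree with $K$ on $E$. By (11), the pair $(\tilde F,\tilde K)$ is strict. ■

**Corollary 3.1:**

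(i) *If $n<m$, every strict pair on $E$ extends to $\operatorname{conv}E$.*

(ii) *Let $m\ge2$. Let finitely many distinct points $y^i$, vectors $z^i$, matrices $A_i$ and proper cones $K_i$ be given. There is a strict pair on $\operatorname{conv}\{y^i\}$ with $F(y^i)=z^i$, $DF(y^i)=A_i$ and $K(y^i)=K_i$ if and only if*
$$z^j-z^i-A_i(y^j-y^i)\in\operatorname{int}K_i\qquad(i\ne j).$$

(iii) *A strict pair extends to every compact convex set containing $E$ if and only if (b) holds and $\sum_i(l^i)^TDF(y^i)=0$ for every separation.*

**Proof:** In (i) and (ii), condition (a) follows from Lemma 3.1.

For (i), continuous mappings from a closed subset of $\mathbb R^n$ to a sphere of dimension at least $n$ extend to $\mathbb R^n$ [15, Chapter VI]. This gives (b).

In (ii), necessity is clear. For sufficiency, choose $e^i\in\operatorname{int}K_i$ and set $F(x)=z^i+A_i(x-y^i)+\|x-y^i\|^2e^i$ near $y^i$. Condition (b) holds because $E$ is finite and $\mathbb R^m\setminus\{0\}$ is path connected.

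For (iii), a barrier is affine and negative on $E$. It is therefore negative everywhere exactly when its gradient vanishes. ■

For two-point separations, the identity in (iii) is the conclusion of [5, Theorem 3.1]. Part (iii) is thus a converse to the multipoint form of that result.

**Example 3.1:** Let $F(t)=(t^2,t^3)$ and $E=\{0,1\}$. Let $K(0)$ and $K(1)$ be generated by the vectors $(1,a)$ with $a\in[-1,\frac54]$ and $a\in[\frac74,4]$, respectively. This pair is strict. Up to positive factors, its barriers are $(3-2a)t+a-2$ with $a\in[\frac54,\frac74]$. Hence the data extend to a compact interval containing $E$ exactly when that interval lies in $(-\frac12,\frac32)$.

**Example 3.2:** Let $m=n\ge2$, $E=S$ and $F(x)=-\sqrt{2-\|x\|^2}\,x/\|x\|$. The graph of $F$ lies on a sphere, and the computation in (9) gives $2\langle y,\widehat F(x,y)\rangle\ge\|x-y\|^2$ for $y\in E$. So $K(y)=\{z:\|z\|\le M\langle y,z\rangle\}$ gives a strict pair for large $M$.

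Since $\langle y,\Delta F(y)\rangle>0$, the mapping $\Delta F|_S$ has degree one, and (b) fails. The pair does not extend to the unit ball, although its restriction to any finite set does.

## 4. Regularity of the minimal variable K-convexification

For $1<s\le2$ we write $\mathcal C^{2,s}$ for $\mathcal C^{3,s-1}$, so that $\mathcal C^{2,s}$ is defined for all $0<s\le2$. The standing assumptions from now on are:

- $C$ is a convex body.
- $F$ is of class $\mathcal C^{2,s}$ near $C$.
- There are $c>0$ and unit vectors $w(y)$ such that

$$\langle w(y),\widehat F(x,y)\rangle\ge c\|x-y\|^2,\qquad x,y\in C.\tag{P}$$

Condition (P) holds with a constant $w$ under the assumption $D^2f_w\succ0$ of [5]. By Lemma 2.2, it also holds for every strict pair on $C$.

After multiplying by a cutoff, we may suppose that $F$ is defined on $\mathbb R^n$ and has compact support. The integral form of the remainder then gives a constant $M$ with

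$$\|\widehat F(y+z,y)\|\le M\|z\|^2,\qquad\|\widehat F(y'+z,y')-\widehat F(y+z,y)\|\le M\|z\|^2\|y-y'\|^\alpha\tag{12}$$

for all $0<\alpha\le\min\{s,1\}$.

The difficulty is that $y+z$ may lie outside $C$ while $y'+z$ lies inside. We must therefore estimate how negative a function can become just outside a convex set on which it is nonnegative. The next lemma does this, in the spirit of Glaeser's inequality [16].

For $\tau\le1$, let $|p|_\tau$ be the larger of the supremum norm and the $\tau$-Hölder constant of $D^2p$. For $\tau>1$, let it be the largest of the supremum norms of $D^2p$ and $D^3p$ and the $(\tau-1)$-Hölder constant of $D^3p$.

**Lemma 4.1:** *Let $0<\tau\le2$, $\gamma=2\tau/(2+\tau)$ and $0\in C$. If $\tau>1$, assume that $C$ is of type $\tau/2$ with constant $\kappa$. Let $p\in\mathcal C^{2,\tau}(\mathbb R^n)$ satisfy*
$$p(0)=0,\qquad\nabla p(0)=0,\qquad D^2p(0)\succeq0,\qquad p\ge0\text{ on }C.$$
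*Then*

$$p(z)\ge-L\,|p|_\tau\,\|z\|^2\operatorname{dist}(z,C)^\gamma,\qquad z\in\mathbb R^n,\tag{13}$$

*where $L$ is absolute if $\tau\le1$ and depends only on $\kappa$ otherwise.*

**Proof:** Normalize $|p|_\tau=1$, and write $\lesssim$ for inequalities up to constants of the stated kind. Let $z=ru$ with $\|u\|=1$ and $r>0$, and let $\delta=\operatorname{dist}(z,C)$. Define
$$g(t)=\int_0^1(1-\lambda)D^2p(\lambda tu)[u,u]\,d\lambda,\qquad\sigma(t)=\frac{\operatorname{dist}(tu,C)}t.$$
Then $p(tu)=t^2g(t)$ and $g(0)\ge0$. We may assume $g(r)<0$, so that $z\notin C$.

*A basic inequality.* Put $A=D^2p(0)$. Since $0\preceq A\preceq I$, we have $\|Au\|^2\le\langle Au,u\rangle=2g(0)$. Also $\|D^2p(x)-A\|\le2\|x\|^{\tau/2}$ for all $x$. Hence
$$\|\nabla p(tu)\|\le t\big(\sqrt{2g(0)}+2t^{\tau/2}\big).$$
Expand $p$ at $tu$ and evaluate at the projection of $tu$ onto $C$, where $p\ge0$. After division by $t^2$ we obtain

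$$-g(t)\le2\sigma(t)\big(\sqrt{g(0)}+t^{\tau/2}+\sigma(t)\big),\qquad t>0.\tag{14}$$

*Reduction.* It suffices to find $T>0$ with

$$-g(r)\lesssim T^\tau\qquad\text{and}\qquad-g(r)\lesssim\delta\,T^{\tau/2-1}.\tag{15}$$

Indeed, raise these inequalities to the powers $1-\gamma$ and $\gamma$ and multiply. The powers of $T$ cancel, and $-g(r)\lesssim\delta^\gamma$ follows.

We claim that (15) holds with $T=r$ whenever

$$g(0)-g(r)\lesssim r^\tau.\tag{16}$$

Under (16), both $g(0)$ and $-g(r)$ are $\lesssim r^\tau$. If $\sigma(r)=\delta/r\le r^{\tau/2}$, the second inequality in (15) follows from (14). Otherwise $r^\tau\le\delta r^{\tau/2-1}$, and it follows from the first.

*Case $\tau\le1$.* Here $g$ is $\tau$-Hölder with constant at most one, so (16) holds.

*Case $\tau>1$.* Let $r_0=\max\{t\ge0:tu\in C\}$. Then $r_0<r$ and $g(r_0)\ge0$. Separating $C$ from the ray $\{tu:t\ge r_0\}$ gives an outer unit normal $\nu$ at $r_0u$ with $\psi:=\langle\nu,u\rangle\ge0$. The supporting half-space, and (4) applied to $v=(t-r_0)(u-\psi\nu)$, give

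$$\delta\ge\psi(r-r_0),\qquad\sigma(t)\le\psi+\kappa t^{\tau/2}\quad(t\ge r).\tag{17}$$

We apply (14) at the distance
$$T=\max\{2r,\psi^{2/\tau}\},$$
which may be much larger than $r$. By (17), $\sigma(T)\lesssim T^{\tau/2}$.

Let $a=(g(r_0)-g(r))/(r-r_0)>0$. The derivative $g'$ takes the value $-a$ in $(r_0,r)$ and is $(\tau-1)$-Hölder with constant at most one. Hence $|g'+a|\le T^{\tau-1}$ on $[0,T]$. Since $g(r)<0$ and $r\le T/2$, it follows that
$$g(0)\le aT+T^\tau,\qquad-g(T)\ge aT/2-T^\tau.$$
Inserting these bounds in (14) gives $aT\lesssim T^{\tau/2}\sqrt{aT}+T^\tau$. Therefore
$$a\lesssim T^{\tau-1},\qquad\text{and so}\qquad g(0)-g(r)\lesssim T^\tau.$$

If $T=2r$, this is (16). Otherwise $\psi=T^{\tau/2}$. The first inequality in (15) has just been shown, and (17) gives the second:
$$-g(r)\le a(r-r_0)\lesssim T^{\tau-1}\delta/\psi=\delta\,T^{\tau/2-1}.\qquad■$$

**Theorem 4.1:** *Let $C$ be a convex body of type $\beta\in[0,1]$, and let $F\in\mathcal C^{2,s}$, $0<s\le2$, satisfy (P). Put*

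$$\tau=\min\{s,\max\{1,2\beta\}\},\qquad\gamma=\frac{2\tau}{2+\tau}.\tag{18}$$

*Then there is $L$ such that*
$$d(K_F(y),K_F(y'))\le L\|y-y'\|^\gamma,\qquad y,y'\in C_{\rm reg}.$$
*In particular, under (P):*

(i) *If $F\in\mathcal C^{3,1}$ and $\operatorname{bd}C\in\mathcal C^{1,1}$, then $K_F$ is Lipschitz on $C$.*

(ii) *If $F\in\mathcal C^{2,1}$, then $K_F$ is $\frac23$-Hölder on $C_{\rm reg}$, for every convex body $C$.*

**Proof:** Let $l\in K_F(y)^*$ with $\|l\|\le1$, and put $p(z)=\widehat f_l(y+z,y)$. Then $p\ge0$ on $C-y$, and $|p|_\tau$ is bounded independently of $y$ and $l$.

The form $D^2p(0)$ is nonnegative on the tangent cone of $C$ at $y$. That cone contains a half-space because $y\in C_{\rm reg}$. Since quadratic forms are even, $D^2p(0)\succeq0$. Moreover, $\tau>1$ implies $\tau/2\le\beta$. So Lemma 4.1 applies to $p$ on $C-y$.

For $x\in C$ and $z=x-y'$, we have $\operatorname{dist}(z,C-y)\le\|y-y'\|$. By (13), and by (12) with $\alpha=\gamma$,
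$$\widehat f_l(x,y')\ge-L_1\|y-y'\|^\gamma\|x-y'\|^2$$
with a uniform constant $L_1$. By (P), this implies
$$l+\frac{L_1}c\|y-y'\|^\gamma\,w(y')\in K_F(y')^*.$$
Exchange $y$ and $y'$, and apply Lemma 2.1(i). ■

**Corollary 4.1:** *Let $\operatorname{bd}C\in\mathcal C^{1,1}$ and $F\in\mathcal C^{3,1}$. Suppose that $D^2f_w\succ0$ on $C$ for some $w$, and that no $f_l$ with $l\ne0$ is affine on $C$. Then $K_F$ is the smallest Lipschitz proper cone-valued mapping $K$ for which $F$ is K-convex on $C$. Its values lie in one proper cone, and $K_F^*\cap S$ is Lipschitz.*

**Proof:** By (P) and (12), all cones $K_F(y)$ lie in $\{z:\|z\|\le M'\langle w,z\rangle\}$ for large $M'$, as in [5, Theorem 4.1]. They have nonempty interior, since $l\perp K_F(y)$ makes $f_l$ affine on $C$. Lipschitz continuity follows from Theorem 4.1 and Lemma 2.1. Every Lipschitz $K$ has a closed graph, so K-convexity implies (2) and hence $K_F\subset K$. ■

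In this situation, the minimal ordering itself satisfies the assumptions of the convergence theorem [2, Theorem 4.3].

**Remark 4.1:** The loss of regularity occurs only at the boundary. If $B(0,\varrho)\subset C$ in Lemma 4.1, then $g(r)<0$ forces $r\ge\varrho$. For $r\le\operatorname{diam}C$, inequality (14) then bounds $-g(r)$ by a constant times $\delta/\varrho$. The proof of Theorem 4.1 therefore shows that, under (P), $F\in\mathcal C^{2,1}$ already makes $K_F$ Lipschitz on compact subsets of $\operatorname{int}C$.

## 5. Particular cases and optimality

We first show that an inequality of the form (13) is also necessary.

**Lemma 5.1:** *Under the standing assumptions, suppose that $K_F$ is $\alpha$-Hölder on $\operatorname{int}C$, where $0<\alpha\le\min\{s,1\}$. Then there are $L,r_*>0$ such that*

$$\widehat f_l(y+z,y)\ge-L\|l\|\,\|z\|^2\operatorname{dist}(y+z,C)^\alpha\tag{19}$$

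*for all $y\in C_{\rm reg}$, $l\in K_F(y)^*$ and $\|z\|\le r_*$.*

**Proof:** By Theorem 4.1, $K_F$ is continuous on $C_{\rm reg}$, so it is $\alpha$-Hölder there. Fix a ball $B(x^0,2r_*)\subset C$.

Let $q$ be the projection of $y+z$ onto $C$. We may assume $\delta=\|y+z-q\|>0$. Put $\varepsilon=\delta/r_*\le1$ and $y'=y+\varepsilon(x^0-y)\in\operatorname{int}C$. Since $\|q-y\|\le r_*$,
$$y'+z=(1-\varepsilon)q+\varepsilon\Big[x^0+(q-y)+\frac{y+z-q}\varepsilon\Big]\in C.$$
Thus $\widehat F(y'+z,y')\in K_F(y')$. Also $\|y-y'\|\le\delta\operatorname{diam}C/r_*$. Lemma 2.1(ii) and (12) now give (19). ■

Let $V$ be the mapping whose components are all monomials of degree $2$, $3$ and $4$ in $n$ variables. It satisfies (P), because $\|x\|^2$ is a weighted sum of its components.

**Theorem 5.1:** *For a convex body $C$, the following are equivalent.*

(i) *$\operatorname{bd}C$ is of class $\mathcal C^{1,1}$.*

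(ii) *$K_F$ is Lipschitz on $C$ for every $m$ and every $\mathbb R^m$-valued $F\in\mathcal C^{3,1}$ satisfying (P).*

(iii) *$K_V$ is Lipschitz on $\operatorname{int}C$.*

**Proof:** By Theorem 4.1, only (iii)⇒(i) remains, and we may assume $n\ge2$. Let $y\in C_{\rm reg}\cap\operatorname{bd}C$ have outer unit normal $\nu$. Let $u\perp\nu$ be a unit vector, let $\ell>0$, and put
$$\theta=\operatorname{dist}(y+\ell u,C)/\ell\le1.$$
By Lemma 2.3, it suffices to bound $\theta/\ell$ uniformly. So assume $\theta\ge16\ell$, and set
$$\psi=\sqrt{\theta\ell}\le\theta/4,\qquad\bar u=\sqrt{1-\psi^2}\,u+\psi\nu,\qquad\sigma(t)=\operatorname{dist}(y+t\bar u,C)/t.$$

By convexity, $\sigma$ is nondecreasing. The tangent cone at $y$ is a half-space, so $\sigma(0+)=\psi$. Since $\|\bar u-u\|\le2\psi$, we also have $\sigma(\ell)\ge\theta/2$.

Consider the polynomial
$$p(z)=\|z-t\bar u\|^2+t^4-\tfrac\theta2t^3,\qquad t=\langle z,\bar u\rangle.$$
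We claim that $p\ge0$ on $C-y$. This is clear when $t\le0$ or $t\ge\theta/2$. For $0<t<\theta/2$ and $z\in C-y$, we have $p(z)\ge t^2(\sigma(t)^2-\theta t/2)$. The right side is nonnegative, because $\sigma(t)^2\ge\theta\ell$ for $t\le\ell$ and $\sigma(t)^2\ge\theta^2/4$ for $t\ge\ell$.

Hence $p(x-y)=\langle l,\widehat V(x,y)\rangle$ for some $l\in K_V(y)^*$, with $\|l\|$ bounded in terms of $C$ alone. If $K_V$ is $\alpha$-Hölder on $\operatorname{int}C$, then (19) with $z=r\bar u$ gives

$$\theta r/2-r^2\le L\,(r\sigma(r))^\alpha,\qquad0<r\le r_*,\tag{20}$$

where $L$ does not depend on $y$, $u$ or $\ell$. Take $\alpha=1$, divide by $r$ and let $r\to0$. We get $\theta/2\le L\sqrt{\theta\ell}$, that is, $\theta\le4L^2\ell$. ■

**Example 5.1:** Let $C=[0,1]^n$ with $n\ge2$. For small $r$, take $y=(1-r,\frac12,\dots,\frac12,0)$, $u=e_1$ and $\ell=2r$ in the preceding proof. Then $\theta=\frac12$ and $\sigma(r)=\psi=\sqrt r$. Inequality (20) becomes $r/4-r^2\le Lr^{3\alpha/2}$, which forces $\alpha\le\frac23$. By Theorem 4.1, the best Hölder exponent of $K_V$ on the open cube is exactly $\frac23$.

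**Theorem 5.2:** *Let $n\ge2$, $0<s\le2$ and $0\le\beta\le1$, and suppose that $\gamma<1$ in (18). There are a convex body $C$ of type $\beta$ and a mapping $F\in\mathcal C^{2,s}$, with $m\le3$ and first component $\|x\|^2$, such that $K_F$ is not Hölder on $\operatorname{int}C$ with any exponent greater than $\gamma$. If $\tau=s$, one can take $C$ to be a ball and $m=2$.*

**Proof:** We have $\tau<2$ and $\gamma<\min\{s,1\}$. It is therefore enough to give examples in which (19) forces $\alpha\le\gamma$.

*Case 1: $\tau=s$.* Let $C=B(e_n,1)$ and $h(t)=1-\sqrt{1-t^2}$. Then $x_n\ge h(x_1)$ on $C$, and $h'(t)\ge t$ for $t\ge0$.

Put $a_j=2^{-j}$ and $r_j=(a_j/2)^{2/s}$. Since $s<2$, we can restrict to $j\ge j_0\ge2$ so that $3r_j<a_j/2$. Choose a smooth $\chi$ supported in $(1,3)$ with $0\le\chi\le1$ and $\chi(2)=1$. Define
$$\phi(t)=-\sum_{j\ge j_0}r_j^{2+s}\chi\Big(\frac{t-a_j}{r_j}\Big),\qquad F(x)=\big(\|x\|^2,\ x_n^2+\phi(x_1)\big).$$
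The summands are supported in the disjoint intervals $(a_j,\frac32a_j)$ and have uniformly bounded $\mathcal C^{2,s}$ norms. They tend to zero in $\mathcal C^2$, and in $\mathcal C^3$ if $s>1$. Hence $\phi\in\mathcal C^{2,s}$.

At the boundary point $y^j=a_je_1+h(a_j)e_n$ we have
$$\widehat F_2(x,y^j)=(x_n-h(a_j))^2+\phi(x_1).$$
For $x\in C$, this can be negative only if $x_1$ lies in the support of some summand, say the $i$-th.

- If $i\le j$, then $x_n-h(a_j)\ge(x_1^2-a_j^2)/2\ge a_ir_i/2=r_i^{1+s/2}$. Thus $\widehat F_2(x,y^j)\ge0$.
- If $i>j$, then $\|x-y^j\|\ge a_j/4$. Thus $-\phi(x_1)\le r_j^{2+s}\le4r_j^2\|x-y^j\|^2$.

Therefore $l=(4r_j^2,1)\in K_F(y^j)^*$. For $z=2r_je_1$,
$$\frac{\widehat f_l(y^j+z,y^j)}{\|z\|^2}=4r_j^2-\frac{r_j^s}4,\qquad\operatorname{dist}(y^j+z,C)\le h(a_j+2r_j)-h(a_j)=O(r_j^{1+s/2}).$$
Letting $j\to\infty$ in (19) gives $\alpha(1+s/2)\le s$, that is, $\alpha\le\gamma$.

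*Case 2: $\tau=\max\{1,2\beta\}$.* Let $q=1+\tau/2$ and $C=\{x:\|x-e_n\|_q\le1\}$, where $\|\cdot\|_q$ is the $\ell^q$ norm. The boundary is of class $\mathcal C^{1,\tau/2}$, so $C$ is of type $\tau/2\ge\beta$. On $C$ we have
$$|x_1|^q\le1-|1-x_n|^q\le2x_n.$$

Take $F(x)=(\|x\|^2,x_n^2,x_1^3)$ and $y=0$. For $0<r\le1$, put $l=((\tau-1)r^\tau,\,4,\,-\tau r^{\tau-1})$. Clearly $f_l(x)\ge0$ when $x_1\le0$. For $x\in C$ with $t=x_1>0$, convexity of $t^\tau$ gives
$$f_l(x)\ge t^2\big[(\tau-1)r^\tau+t^\tau-\tau r^{\tau-1}t\big]\ge0.$$
Since $\widehat F(x,0)=F(x)$, it follows that $l\in K_F(0)^*$.

On the other hand, $f_l(re_1)=-r^{2+\tau}$, and $\operatorname{dist}(re_1,C)\le\kappa r^{1+\tau/2}$ by (4). Letting $r\to0$ in (19) gives $\alpha(1+\tau/2)\le\tau$, that is, $\alpha\le\gamma$. ■

## 6. Final remarks

Both objects introduced in [5] lead to exact criteria. Apart from one topological obstruction, separations determine the compact convex sets to which a strict pair extends, and the convex program (8) produces the extension. Under (P), the minimal variable K-convexification has the optimal Hölder exponent (18). It is Lipschitz for all $\mathcal C^{3,1}$ mappings satisfying (P) precisely on bodies with $\mathcal C^{1,1}$ boundary.

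We have not treated extension to unbounded sets, data that touch the boundary of the cones, or regularity without (P). The quartic mapping in Theorem 5.1 has many components, and we do not know whether two objectives suffice to detect every boundary that is not $\mathcal C^{1,1}$.

## References

[1] Bello Cruz JY, Bouza Allende G. A steepest descent-like method for variable order vector optimization problems. J Optim Theory Appl. 2014;162:371–391.

[2] Bello Cruz JY, Bouza Allende G. An inexact strategy for the projected gradient algorithm in vector optimization problems on variable ordered spaces. arXiv:1701.01710.

[3] Eichfelder G. Variable ordering structures in vector optimization. Springer; 2014.

[4] Bouza Allende G, Hernández Escobar D, Rückmann J-J. Generation of K-convex test problems in variable ordering settings. Rev Inv Oper. 2018;39(3):463–479.

[5] Bouza Allende G, Hernández Escobar D, Rückmann J-J. Some properties of K-convex mappings in variable ordering settings. Optimization. 2022;71(14):4125–4146.

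[6] Yan M. Extension of convex function. arXiv:1207.0944.

[7] Azagra D, Mudarra C. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc Lond Math Soc. 2017;114:133–158.

[8] Ghomi M. Strictly convex submanifolds and hypersurfaces of positive curvature. J Differential Geom. 2001;57:239–271.

[9] Itoh J, Tanaka M. The Lipschitz continuity of the distance function to the cut locus. Trans Amer Math Soc. 2001;353:21–40.

[10] Li YY, Nirenberg L. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations. Comm Pure Appl Math. 2005;58:85–146.

[11] Caffarelli L, Nirenberg L, Spruck J. The Dirichlet problem for the degenerate Monge–Ampère equation. Rev Mat Iberoam. 1986;2:19–27.

[12] De Philippis G, Figalli A. Optimal regularity of the convex envelope. Trans Amer Math Soc. 2015;367:4407–4422.

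[13] Walkup DW, Wets RJ-B. Continuity of some convex-cone-valued mappings. Proc Amer Math Soc. 1967;18:229–235.

[14] Stein EM. Singular integrals and differentiability properties of functions. Princeton University Press; 1970.

[15] Hurewicz W, Wallman H. Dimension theory. Princeton University Press; 1941.

[16] Glaeser G. Racine carrée d'une fonction différentiable. Ann Inst Fourier. 1963;13:203–210.
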